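# Linear Error Bounds for Discretizations of Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal transport between continuous distributions is usually computed after discretizing the marginals. Wang, Wang and Shafto bounded the error of the resulting plan by the errors of the marginals, all measured by regularized Wasserstein costs. However, their constant blows up as this regularization is removed, and for the true distance $W_k$ with $k>1$ the general bounds proved since are only Hölder. In this paper we determine when the bound is linear. It is linear for every Lipschitz cost if one marginal satisfies a Poincaré inequality, or if both satisfy a weaker $L^1$ version. On Euclidean convex bodies this condition is also necessary. For marginals other than point masses, it is exactly the condition under which the constant of Wang, Wang and Shafto can be chosen independently of their regularizer. For $k=2$ we further show that the constant tends to $1$ along optimal discretizations, and we give a dimension-free constant of optimal order for the quadratic cost with one log-concave marginal.

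## 1. Introduction

Entropic optimal transport (EOT) selects the coupling of two distributions that minimizes a transport cost plus a relative entropy. For finitely supported marginals it is computed by Sinkhorn iteration (Cuturi, 2013). Continuous marginals are therefore discretized first, and one needs to know how much of the marginal error reaches the transference plan.

Wang et al. (2021) proposed to optimize the two discretizations separately. They justified this by their Proposition 2.1, which bounds the error of the plan by a constant times the errors of the marginals. These errors are Wasserstein costs smoothed by a second regularizer $\zeta>0$, and the constant in their proof grows exponentially in $1/\zeta$. At fixed $\zeta$ the smoothed errors do not tend to zero under refinement, so the proposition gives no rate of convergence.

Later work treats the true distances. Deligiannidis et al. (2021) proved a linear bound in $W_1$, which yields the Hölder exponent $1/k$ in $W_k$. Eckstein & Nutz (2022a) proved Hölder bounds in $W_k$ that extend to unbounded spaces. Linear bounds in terms of $W_2$ are known for the dual potentials (Carlier et al., 2024) and for conditional means (Divol et al., 2024), but these quantities do not control the $W_2$ distance between plans linearly. Chiarini et al. (2024) and Del Moral (2025) study plans through relative entropy, under semiconcavity or log-Sobolev hypotheses. To our knowledge, the marginals that admit a linear bound in $W_k$ have not been identified for any $k>1$.

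We identify them for all $1<k<\infty$. In Sec. 2 we state the bound and its converse. In Sec. 3 we differentiate the plan with respect to the cost, which is the tool for both directions. Sec. 4 gives examples. In Sec. 5 the constant is improved for centroidal discretizations and for log-concave marginals. In Sec. 6 we analyze the dependence on the regularizers and compare with earlier rates. The main proofs are in the appendices.

## 2. Discretization Error of the Plan

Let $(X,d_X)$ and $(Y,d_Y)$ be compact metric spaces, and let $\mu\in\mathcal P(X)$, $\nu\in\mathcal P(Y)$. Let the cost $c$ satisfy
$$|c(x,y)-c(x',y')|\le L\,(d_X(x,x')+d_Y(y,y')),$$
and put $\omega=\max c-\min c$. For $\lambda>0$ the EOT plan is
$$\gamma_\lambda(\mu,\nu)=\operatorname*{argmin}_{\pi\in\Pi(\mu,\nu)}\ \langle c,\pi\rangle+\lambda\,\mathrm{KL}(\pi\|\mu\otimes\nu).$$

Fix $1<k<\infty$ and let $p=k/(k-1)$. On $X\times Y$ we use the metric given by $d_{X\times Y}^k=d_X^k+d_Y^k$. The other product metrics allowed by Wang et al. (2021) are equivalent to it and change only the constants.

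For two measures on a space with metric $d$, let $W_{k,\zeta}^k$ be the integral of $d^k$ against their EOT plan with cost $d^k$ and regularizer $\zeta>0$. We set $W_{k,0}=W_k$, the $k$-Wasserstein distance. Clearly $W_k\le W_{k,\zeta}$.

Let $\mu',\nu'$ be approximations of $\mu,\nu$. We call them *discretizations* if they have finite support. Write
$$\gamma=\gamma_\lambda(\mu,\nu),\qquad \gamma'=\gamma_\lambda(\mu',\nu'),\qquad \Delta^k=W_k^k(\mu,\mu')+W_k^k(\nu,\nu').$$
A coupling of $\gamma$ and $\gamma'$ projects to couplings of their marginals, so $\Delta\le W_k(\gamma,\gamma')$. In the other direction, Wang et al. (2021) state that for smooth $c$ and fixed $\zeta>0$,
$$W_{k,\zeta}^k(\gamma,\gamma')\le C_1\big[W_{k,\zeta}^k(\mu,\mu')+W_{k,\zeta}^k(\nu,\nu')\big].\tag{1}$$
At $\zeta=0$ this would be the *linear bound*
$$W_k(\gamma,\gamma')\le N\Delta\quad\text{for all discretizations }\mu',\nu'.\tag{2}$$
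The plan is weakly continuous in its marginals (Deligiannidis et al., 2021). Hence (2), when it holds, extends to all $\mu',\nu'$ with the same $N$.

**Poincaré constants.** For a Lipschitz function $f$, let $|\nabla f|(x)$ be the limit, as $r\downarrow0$, of the Lipschitz constant of $f$ on the ball of radius $r$ about $x$. Let $P_1(\mu)\le P_p(\mu)$ be the least constants in $[0,\infty]$ such that, for all Lipschitz $f$,
$$\inf_{t\in\mathbb R}\|f-t\|_{L^1(\mu)}\le P_1(\mu)\|\nabla f\|_{L^p(\mu)},\qquad \inf_{t\in\mathbb R}\|f-t\|_{L^p(\mu)}\le P_p(\mu)\|\nabla f\|_{L^p(\mu)}.$$
The value is $\infty$ when no finite constant works. Put
$$A=\min\{P_p(\mu),P_1(\nu)\},\qquad B=\min\{P_1(\mu),P_p(\nu)\}.$$
Both are finite exactly when
$$P_p(\mu)<\infty,\quad\text{or}\quad P_p(\nu)<\infty,\quad\text{or}\quad P_1(\mu)+P_1(\nu)<\infty.\tag{P}$$

**Theorem 2.1.** *Assume (P).*

*(i) For all $\mu'\in\mathcal P(X)$ and $\nu'\in\mathcal P(Y)$,*
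$$\Delta\le W_k(\gamma,\gamma')\le\Delta+\frac{12L}{\lambda}e^{8\omega/\lambda}\big[A\,W_k(\mu,\mu')+B\,W_k(\nu,\nu')\big].$$

*(ii) If $X,Y$ are doubling and neither $\mu$ nor $\nu$ is a point mass, then (1) holds with one constant $C_1$ for all $\zeta\ge0$ and all $\mu',\nu'$.*

A space is *doubling* if every ball is covered by a bounded number of balls of half the radius. Compact subsets of $\mathbb R^d$ and compact Riemannian manifolds are doubling. Note that when $P_p(\mu)<\infty$, part (i) assumes nothing about $\nu$, $\mu'$ or $\nu'$.

For the converse, a *convex body* is a compact convex subset of a Euclidean space with nonempty interior. The marginals need not have full support or densities.

**Theorem 2.2.** *Let $X,Y$ be convex bodies and fix $\lambda>0$.*

*(i) If (P) fails, then the costs for which (2) holds with some $N$ form a meagre subset of $C^1(X\times Y)$.*

*(ii) If $X=Y$, $c(x,y)=|x-y|^2$ and the support of $\mu$ has exactly two points, then (2) holds with some $N$ if and only if $P_p(\nu)<\infty$.*

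**Corollary 2.3.** *Let $X,Y$ be convex bodies, and let neither $\mu$ nor $\nu$ be a point mass. The following are equivalent.*

1. *Condition (P) holds.*
2. *For each Lipschitz cost, (1) holds with $C_1$ independent of $\zeta>0$ and of the discretizations.*
3. *For each $C^1$ cost, (2) holds with some $N$.*

*Proof.* Theorem 2.1 gives 1 ⇒ 2. If $\mu'$ has $m$ atoms, every coupling of $\mu,\mu'$ has relative entropy at most $\log m$ with respect to $\mu\otimes\mu'$. So $W_{k,\zeta}^k(\mu,\mu')\le W_k^k(\mu,\mu')+\zeta\log m$, and likewise for $\nu'$. Letting $\zeta\to0$ gives 2 ⇒ 3. Theorem 2.2(i) and Baire's theorem give 3 ⇒ 1. ∎

The idea behind Theorem 2.1 is to carry $\gamma'$ back to the original marginals, at cost $\Delta$. The result is a coupling of $\mu$ and $\nu$ whose density is close to that of $\gamma$. The two couplings share their marginals, so the remaining difference can be removed by moving only one coordinate. This is why one regular marginal is enough.

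## 3. Derivative of the Transference Plan

### 3.1. Varying the Cost

In this subsection $\alpha,\beta$ are probability measures on compact metric spaces, and costs are only assumed bounded and measurable. The EOT plan is the unique coupling whose density with respect to $\alpha\otimes\beta$ has the form
$$\rho_c(x,y)=e^{(\varphi(x)+\psi(y)-c(x,y))/\lambda},\tag{3}$$
and $\varphi,\psi$ can be taken bounded (Nutz, 2022). We call functions of the form $f(x)+g(y)$ *separable*.

This characterization has two consequences. First, densities pull back. If $S,S'$ are measurable maps, the density for $(\alpha,\beta)$ with cost $c(Sx,S'y)$ is $\rho(Sx,S'y)$, where $\rho$ is the density for $(S_\#\alpha,S'_\#\beta)$ with cost $c$.

Second, let $c$ have oscillation at most $\omega$ and put $\theta=e^{-2\omega/\lambda}$. The ratio of $\rho_c(x,y)\rho_c(\tilde x,\tilde y)$ to $\rho_c(x,\tilde y)\rho_c(\tilde x,y)$ lies in $[\theta,\theta^{-1}]$. Clearing the denominator and integrating in $(\tilde x,\tilde y)$ gives
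$$\theta\le\rho_c\le\theta^{-1}.$$

The next lemma follows the implicit function approach of Carlier & Laborde (2020). The pointwise form of (4) is what we need later.

**Lemma 3.1.** *For bounded $F$ there is a unique function $R_cF$ that differs from $F$ by a bounded separable function and has zero conditional means, given $x$ and given $y$, under $\rho_c\,\alpha\otimes\beta$. The map $c\mapsto\rho_c$ is $C^1$ on $L^\infty(\alpha\otimes\beta)$, with derivative $F\mapsto-\lambda^{-1}\rho_cR_cF$.*

*Moreover, let $c_0,c_1$ have oscillation at most $\omega$, and suppose $|c_1-c_0|\le a(x)+b(y)$ with $a,b\ge0$. Then*
$$|\rho_{c_1}-\rho_{c_0}|\le\frac{6}{\lambda\theta^3}\Big(a(x)+b(y)+\int a\,d\alpha+\int b\,d\beta\Big).\tag{4}$$

*Proof.* Write $\rho=\rho_c$, $Tg=\int g\rho\,d\beta$ and $T^*f=\int f\rho\,d\alpha$. Both operators preserve mean zero. On mean-zero functions $\rho$ can be replaced by $\rho-\theta\ge0$, so there both have norm at most $1-\theta$, in $L^1$ and in $L^\infty$.

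Let $F_X=\int F\rho\,d\beta$, $F_Y=\int F\rho\,d\alpha$ and $\bar F=\int F_X\,d\alpha$. For mean-zero $f,g$ and a constant $t$, the function $F-t-f-g$ has zero conditional means exactly when
$$t=\bar F,\qquad f+Tg=F_X-\bar F,\qquad g+T^*f=F_Y-\bar F.\tag{5}$$
By a Neumann series, (5) has a unique bounded solution. This defines $R_cF$.

Next put $E=e^{(t+f+g-c)/\lambda}$ and $M=\iint E\,d\alpha\,d\beta$. The map
$$(c,t,f,g)\mapsto\Big(M-1,\ \int E\,d\beta-M,\ \int E\,d\alpha-M\Big)$$
is smooth in the $L^\infty$ norms and vanishes exactly when $E=\rho_c$. At such a point its derivative in $(t,f,g)$ is $\lambda^{-1}$ times the invertible operator on the left of (5). By the implicit function theorem, $c\mapsto\rho_c$ is $C^1$. Its derivative in direction $F$ has the form $\lambda^{-1}\rho\cdot(\text{separable}-F)$ and has zero marginals, so it equals $-\lambda^{-1}\rho R_cF$.

Finally let $|F|\le a+b$ and $s=\int a\,d\alpha+\int b\,d\beta$. From (5), $\|f\|_1+\|g\|_1\le4s/\theta$ and
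$$R_cF=F-F_X-F_Y+\bar F+Tg+T^*f.$$
Using $\rho\le\theta^{-1}$, we obtain
$$|R_cF|\le2(a+b)+s/\theta+s+4s/\theta^2\le6\theta^{-2}(a+b+s).$$
Integrating the derivative along the segment from $c_0$ to $c_1$ gives (4). ∎

Since $R_cF$ is orthogonal to separable functions, $R_c$ is symmetric in $L^2(\rho_c\,\alpha\otimes\beta)$.

### 3.2. Varying a Marginal

Now let $X,Y$ be convex bodies and take $(\alpha,\beta)=(\mu,\nu)$. For $F\in C^1(X\times Y)$ put $|\nabla F|^p=|\nabla_xF|^p+|\nabla_yF|^p$. Write $\partial_\xi=\langle\xi,\nabla_y\rangle$.

**Lemma 3.2.** *Suppose $c\in C^1$ satisfies (2). Let $\xi=z_1-z_0$ with $z_0,z_1\in Y$. Then for all $F\in C^1(X\times Y)$,*
$$\Big\|\int\rho_c\,(R_cF)\,\partial_\xi c\,d\mu\Big\|_{L^p(\nu)}\le4\lambda(N+1)\operatorname{diam}(Y)\,\|\nabla F\|_{L^p(\gamma)}.\tag{6}$$

*Proof.* Let $s\ge0$ be bounded and measurable on $Y$, let $z\in Y$, and put $v(y)=s(y)(z-y)$. For small $t\ge0$, the map $y\mapsto y+tv(y)$ sends $Y$ into $Y$. Let $\nu_t$ be the image of $\nu$, and $\gamma_t=\gamma_\lambda(\mu,\nu_t)$. By (2), $W_k(\gamma,\gamma_t)\le Nt\|v\|_{L^k(\nu)}$.

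For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for $u,u'\in X\times Y$,
$$|F(u')-F(u)|\le(|\nabla F(u)|+\varepsilon)\,d_{X\times Y}(u,u')+C_\varepsilon d^k_{X\times Y}(u,u').$$
Integrate against an optimal coupling of $\gamma$ and $\gamma_t$. Since $k>1$,
$$\limsup_{t\downarrow0}\frac1t\Big|\int F\,d(\gamma_t-\gamma)\Big|\le N\|\nabla F\|_{L^p(\gamma)}\|v\|_{L^k(\nu)}.$$

On the other hand, put $c_t(x,y)=c(x,y+tv(y))$. By pull-back,
$$\int F\,d\gamma_t=\iint F(x,y+tv(y))\,\rho_{c_t}\,d\mu\,d\nu.$$
We have $c_t=c+t\langle\nabla_yc,v\rangle+o(t)$ uniformly. By Lemma 3.1 and the symmetry of $R_c$, the derivative at $t=0$ is
$$\int\langle\nabla_yF,v\rangle\,d\gamma-\lambda^{-1}\int(R_cF)\langle\nabla_yc,v\rangle\,d\gamma.$$
Hence
$$\Big|\int(R_cF)\langle\nabla_yc,v\rangle\,d\gamma\Big|\le\lambda(N+1)\operatorname{diam}(Y)\|\nabla F\|_{L^p(\gamma)}\|s\|_{L^k(\nu)}.$$
Subtracting the case $z=z_0$ from the case $z=z_1$ replaces $v$ by $s\xi$ and doubles the constant. Splitting a signed $s$ into its positive and negative parts doubles it again. Duality gives (6). ∎

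**Two atoms.** Suppose $\mu$ has support $\{x_0,x_1\}$. Put $q(y)=\gamma(x_1\mid y)$ and $w=c(x_1,\cdot)-c(x_0,\cdot)$. Take $F=a(x)g(y)$, where $g\in C^1(Y)$ and $a$ is smooth and equal to $i$ near $x_i$. Then
$$R_cF=(a-q)(g-\kappa),\qquad\kappa=\frac{\int gq(1-q)\,d\nu}{\int q(1-q)\,d\nu},$$
because the right side differs from $F$ by a separable function and has zero conditional means. So (6) becomes
$$\big\|q(1-q)(g-\kappa)\,\partial_\xi w\big\|_{L^p(\nu)}\le4\lambda(N+1)\operatorname{diam}(Y)\,\big\|q^{1/p}\nabla g\big\|_{L^p(\nu)}.\tag{7}$$

## 4. Examples of Marginals

**1) One regular marginal.** Let $\mu$ have a density bounded above and below on a bounded connected Lipschitz domain, or on a compact connected Riemannian manifold. The classical Poincaré inequality gives $P_p(\mu)<\infty$ for every $p$, so (P) holds for every $\nu$. This covers semi-discrete problems with such a source. It also covers the truncated normal mixtures on the interval and the square used by Wang et al. (2021).

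**2) Connected support is not enough.** Let $k=2$ and $d\nu=|y|\,dy$ on $[-1,1]$. Let $f$ equal $0$ for $y\le\varepsilon^2$, equal $1$ for $y\ge\varepsilon$, and be affine in $\log y$ in between. Then $\int|f'|^2d\nu=1/\log(1/\varepsilon)\to0$, while $f$ tends to the indicator of $(0,1]$. So $P_1(\nu)=P_2(\nu)=\infty$. By Theorem 2.2(ii), the linear bound fails for the quadratic cost and any two-atom $\mu$.

**3) The third case of (P) is needed.** Let $k=2$. On $[0,1]$, let $u=6^{-j}$ on $J_j=[2^{-j},\frac32 2^{-j}]$ for $j\ge1$, and $u=1$ elsewhere. Let $\mu$ have density proportional to $u$. Then
$$\|f-f(1)\|_{L^1(\mu)}\le C\int_0^1x|f'|\,dx\le C'\Big(\int_0^1\frac{x^2}{u}\,dx\Big)^{1/2}\|f'\|_{L^2(\mu)}.$$
The integral of $x^2/u$ is finite because $\sum_j(6/8)^j<\infty$, so $P_1(\mu)<\infty$. The function that drops linearly from $1$ to $0$ across $J_j$ has variance of order $2^{-j}$ and energy of order $3^{-j}$, so $P_2(\mu)=\infty$. The pair $(\mu,\mu)$ therefore satisfies only the third case of (P).

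## 5. Improvements of the Constant

In this section $k=2$. The proofs are in Appendix C.

### 5.1. On Centroidal Discretizations

Let $X$ be a convex body. Call a discretization $\mu'$ *centroidal* if some optimal coupling of $(\mu,\mu')$ satisfies $\mathbb E[x\mid x']=x'$. Define the same for $\nu'$. Let $h$ be the largest essential displacement in the two couplings.

**Proposition 5.1.** *Let $X,Y$ be convex bodies and $c\in C^2(X\times Y)$. There is $C=C(c,\lambda,X,Y)$ such that the following hold for all $\mu,\nu$ and all centroidal $\mu',\nu'$.*

*(i) $W_2(\gamma,\gamma')\le C\Delta$.*

*(ii) If $P=\min\{P_2(\mu),P_2(\nu)\}<\infty$, then $W_2(\gamma,\gamma')\le\big(1+C(1+P)h\big)\Delta$.*

Part (i) needs no condition on the marginals. For $C^2$ costs and $k=2$, the failure of (2) is thus avoided by placing atoms at barycenters.

Let $\mu_m$ minimize $W_2(\mu,\cdot)$ among measures with at most $m$ atoms. An optimal coupling then sends each point to a nearest atom and is centroidal, since otherwise reassigning mass or moving an atom would lower the cost. Its largest displacement tends to $0$ as $m\to\infty$. Indeed, a point $x\in\operatorname{supp}\mu$ at distance at least $2\delta$ from all atoms forces $W_2^2(\mu,\mu_m)\ge\delta^2\mu(\{|\cdot-x|<\delta\})$, and this is bounded below on the compact support.

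Define $\nu_n$ in the same way. When $P<\infty$, we obtain as $m,n\to\infty$
$$W_2^2\big(\gamma,\gamma_\lambda(\mu_m,\nu_n)\big)=(1+o(1))\big[W_2^2(\mu,\mu_m)+W_2^2(\nu,\nu_n)\big].$$
The joint objective of Wang et al. (2021) is $\Delta^2+\varrho\,W_2^2(\gamma,\gamma')$ for a weight $\varrho>0$, and it is always at least $(1+\varrho)\Delta^2$. Optimizing the marginals separately in $W_2$ therefore minimizes it up to a factor $1+o(1)$.

### 5.2. On Log-Concave Marginals

**Proposition 5.2.** *Let $X=Y$ be the unit ball of $\mathbb R^d$ and $c(x,y)=|x-y|^2$. If $\mu$ or $\nu$ is log-concave, then for all $\mu',\nu'$,*
$$W_2(\gamma,\gamma')\le(1+5/\lambda)\,\Delta.$$
*For $d\ge2$, no constant smaller than $1/(5\lambda)-1$ works for all such pairs.*

Divol et al. (2024) found the same order $1/\lambda$ for conditional means when one marginal varies. Here it holds for the whole plan when both vary.

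## 6. Analysis of the Bounds

### 6.1. On the Regularizer $\zeta$

Without (P), the constant in (1) can indeed be exponentially large. Take the quadratic cost on $[-1,1]$, and let
$$\mu=\mu'=\nu=\tfrac12(\delta_{-1}+\delta_1),\qquad\nu'=\tfrac12(\delta_{-1+t}+\delta_{1-t}),\qquad 0<t\le\tfrac12.$$
By (3), $\gamma'$ gives mass $\frac12(1+e^{-4(1-t)/\lambda})^{-1}$ to $(1,1-t)$. So a mass of order $t$ must travel a distance at least $1$, and $W_k^k(\gamma,\gamma')\ge t/C$ with $C=C(\lambda)$.

The bracket in (1) is at most $t^k+2^{k+1}e^{-1/\zeta}$. Choosing $t=e^{-1/(k\zeta)}$ shows that $C_1$ is at least a constant times $e^{1/(p\zeta)}$ for small $\zeta$.

### 6.2. On the Regularizer $\lambda$

Exponential dependence on $1/\lambda$ cannot be removed from Theorem 2.1, even for a smooth cost. Let $X=Y=[-1,1]$ and $\mu=\frac12(\delta_{-1}+\delta_1)$. Let $\nu$ be uniform and $c(x,y)=x\cos\pi y$. The law of $\cos\pi y$ is symmetric, so with $x_1=1$,
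$$q(y)=\big(1+e^{2\cos(\pi y)/\lambda}\big)^{-1}.$$
In (7) take $\xi=1$ and a smooth odd $g$ equal to $1$ on $[\frac13,1]$. Then $\kappa=0$, and $q\le e^{-1/\lambda}$ on the support of $g'$. For $\lambda\le\frac16$, the interval $|y-\frac12|\le\lambda$ makes the left side of (7) at least a constant times $\lambda^{1/p}$. Hence $N+1$ is at least a constant times $e^{1/(p\lambda)}$.

### 6.3. Comparison with Hölder Bounds

For Lipschitz costs on compact spaces and fixed $\lambda$, the bounds compare as follows. The last column is for grids of $m$ points in $\mathbb R^d$, for which $\Delta=O(m^{-1/d})$.

| Result | Marginals | $W_k(\gamma,\gamma')$ | Rate |
|---|---|---|---|
| Eckstein & Nutz (2022a), $W_k$ to $W_k$ | arbitrary | $O(\Delta^{1/(k+1)})$ | $m^{-1/((k+1)d)}$ |
| Deligiannidis et al. (2021), via $W_1$ | arbitrary | $O(\Delta^{1/k})$ | $m^{-1/(kd)}$ |
| Theorem 2.1 | (P) | $\Theta(\Delta)$ | $m^{-1/d}$ |

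Sec. 6.1 shows that the exponent $1/k$ cannot be improved without a hypothesis on the marginals. Theorem 2.2 shows that (P) is the weakest hypothesis that gives exponent $1$ for all Lipschitz costs.

Theorem 2.1 is deterministic, so it also applies to empirical measures. Under (P), the plan computed from samples converges in $W_k$ at exactly the rate of its marginals.

## 7. Conclusion

We characterized the marginals on convex bodies for which, for every Lipschitz cost, the $W_k$ error of a discretized EOT plan is comparable to the errors of its marginals. The same condition decides whether the constant of Wang et al. (2021) can be made independent of $\zeta$.

For one prescribed cost, (P) need not be necessary, as $c=0$ shows. The converse for general pairs uses $C^1$ costs, and we do not characterize the pairs that work for all $C^\infty$ costs. We also have not optimized the numerical constants in Theorem 2.1.

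## A. Proof of Theorem 2.1

### A.1. From Densities to Transport

For $k=2$, the first bound below is a form of the known transportation-variance inequality; see Liu (2020) and the references there. Dolera & Mainini (2023) use Poincaré constants in a similar way for conditional distributions. We include the standard Hopf–Lax argument (Bobkov et al., 2001; Ambrosio et al., 2013).

**Lemma A.1.** *Let $u_0,u_1\ge\theta>0$ be bounded probability densities with respect to $\mu$. Whenever the constant on the right is finite,*
$$W_k(u_0\mu,u_1\mu)\le\theta^{-1/p}P_p(\mu)\|u_1-u_0\|_{L^k(\mu)},$$
$$W_k(u_0\mu,u_1\mu)\le\theta^{-1/p}P_1(\mu)\|u_1-u_0\|_{L^\infty(\mu)}.$$

*Proof.* For Lipschitz $f$ put $Q_0f=f$ and
$$Q_tf(x)=\min_z\Big[f(z)+\frac{d_X^k(x,z)}{kt^{k-1}}\Big].$$
Let $D_t(x)$ be the largest distance from $x$ to a minimizer. By compactness, $D_t$ is upper semicontinuous. Comparing with $z=x$ gives $D_t\le t\,(k\operatorname{Lip}f)^{1/(k-1)}$. Hence $t\mapsto Q_tf(x)$ is Lipschitz on $[0,1]$, uniformly in $x$.

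Using a minimizer for $x_2$ as a competitor for $x_1$, with $\delta=d_X(x_1,x_2)$, gives
$$Q_tf(x_1)-Q_tf(x_2)\le\delta\,\big((D_t(x_2)+\delta)/t\big)^{k-1}.$$
So $Q_tf$ is Lipschitz and $|\nabla Q_tf|\le(D_t/t)^{k-1}$. Wherever the time derivative exists, it can be computed by freezing a farthest minimizer:
$$\partial_tQ_tf=-\tfrac1p(D_t/t)^k\le-\tfrac1p|\nabla Q_tf|^p.$$

Let $M$ be $P_p(\mu)\|u_1-u_0\|_k$ or $P_1(\mu)\|u_1-u_0\|_\infty$. Put $u_t=(1-t)u_0+tu_1$ and $G_t=\|\nabla Q_tf\|_{L^p(\mu)}$. Since $u_1-u_0$ has mean zero, the inequalities of Hölder, Poincaré and Young give, for almost every $t$,
$$\frac{d}{dt}\int Q_tf\,u_t\,d\mu\le-\frac\theta pG_t^p+MG_t\le\frac1k\theta^{-k/p}M^k.$$
Integrate over $[0,1]$. By Kantorovich duality, the supremum over $f$ of $\int Q_1f\,u_1\,d\mu-\int fu_0\,d\mu$ is $\frac1kW_k^k(u_0\mu,u_1\mu)$. ∎

We also use the convexity of transport costs (Villani, 2009, Theorem 4.8). If $\pi,\tilde\pi$ have the same second marginal $\nu$, it gives
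$$W_k^k(\pi,\tilde\pi)\le\int W_k^k\big(\pi(\cdot\mid y),\tilde\pi(\cdot\mid y)\big)\,d\nu(y).\tag{8}$$
The same holds with the coordinates exchanged.

### A.2. Part (i)

We convert the change of marginals into a change of cost. This device, and the construction of $\hat\gamma_2$ below (their "shadow"), are due to Eckstein & Nutz (2022a).

Let $\alpha(dx,dx')$ and $\beta(dy,dy')$ be $W_k$-optimal couplings of $(\mu,\mu')$ and $(\nu,\nu')$. Let $\rho_0,\rho_1,\rho_2$ be the EOT densities between $\alpha$ and $\beta$ for the three costs
$$c(x,y),\qquad c(x,y'),\qquad c(x',y').$$
Let $\hat\gamma_i$ be the $(x,y)$-marginal of $\rho_i\,\alpha\otimes\beta$. It lies in $\Pi(\mu,\nu)$, and its density is $\hat\rho_i=\mathbb E_{\alpha\otimes\beta}[\rho_i\mid x,y]\ge\theta$.

By pull-back, $\hat\gamma_0=\gamma$, and the $(x',y')$-marginal of $\rho_2\,\alpha\otimes\beta$ is $\gamma'$. Under this last measure $(x,x')$ has law $\alpha$ and $(y,y')$ has law $\beta$. Therefore
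$$W_k(\hat\gamma_2,\gamma')\le\Delta.\tag{9}$$

The first two costs differ by at most $L\,d_Y(y,y')$. Apply (4) and take conditional expectations given $(x,y)$:
$$|\hat\rho_1-\hat\rho_0|(x,y)\le b(y):=\frac{6L}{\lambda\theta^3}\Big(\mathbb E_\beta[d_Y\mid y]+\mathbb E_\beta[d_Y]\Big).$$
By Jensen's inequality, $\|b\|_{L^k(\nu)}\le12L\lambda^{-1}\theta^{-3}W_k(\nu,\nu')$.

There are now two ways to apply Lemma A.1.

- For fixed $y$, the conditional laws of $x$ under $\hat\gamma_0$ and $\hat\gamma_1$ are within distance $\theta^{-1/p}P_1(\mu)\,b(y)$.
- For fixed $x$, the conditional laws of $y$ are within distance $\theta^{-1/p}P_p(\nu)\|b\|_{L^k(\nu)}$.

Using (8) with the better of the two gives
$$W_k(\hat\gamma_0,\hat\gamma_1)\le\theta^{-1/p}B\,\|b\|_{L^k(\nu)}\le\frac{12L}{\lambda\theta^4}\,B\,W_k(\nu,\nu').$$

The last two costs differ by at most $L\,d_X(x,x')$. The same argument with the coordinates exchanged gives
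$$W_k(\hat\gamma_1,\hat\gamma_2)\le\frac{12L}{\lambda\theta^4}\,A\,W_k(\mu,\mu').$$
Adding these two bounds to (9) proves (i), since $\theta^{-4}=e^{8\omega/\lambda}$. ∎

### A.3. Part (ii)

We compare $W_{k,\zeta}^k$ with $W_k^k+\min\{\zeta,1\}$ from both sides. The upper bound uses block approximation (Carlier et al., 2017). For the quadratic cost, related bounds without a logarithmic loss appear in Malamut & Sylvestre (2023) and Kato & Wang (2026).

**Lemma A.2.** *On a compact doubling space $(Z,d)$ there is $C$ such that, for all $\alpha,\beta\in\mathcal P(Z)$ and $\zeta>0$,*
$$W_{k,\zeta}^k(\alpha,\beta)\le C\big(W_k^k(\alpha,\beta)+\min\{\zeta,1\}\big).$$

*Proof.* For $\zeta\ge1$, bound the left side by $\operatorname{diam}(Z)^k$. Otherwise put $r=\zeta^{1/k}$. Partition $Z$ into the Voronoi cells $V_i$ of a maximal $r$-separated set. The cells have diameter at most $2r$. By doubling, the number of cells within distance $jr$ of a point is bounded by a fixed polynomial in $j$. Hence
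$$\sup_z\sum_ie^{-d(z,V_i)^k/(2\zeta)}\le\Sigma$$
for a constant $\Sigma$ independent of $\zeta$.

Let $I$ be the index of the cell containing $z\sim\alpha$, and let $H(I)$ be its Shannon entropy. Start from a $W_k$-optimal coupling $(z,z')$ and resample $z$ from $\alpha$ conditioned on its cell. The new coupling has cost at most $(W_k+2r)^k$ and mutual information at most $H(I)$. So the cost $S$ and the mutual information $\mathcal I$ of the EOT plan satisfy
$$S+\zeta\mathcal I\le(W_k+2r)^k+\zeta H(I).$$

Under the EOT plan, data processing gives $\mathcal I\ge H(I)-H(I\mid z')$. Gibbs' inequality gives
$$H(I\mid z')\le\frac{\mathbb E\,d(z',V_I)^k}{2\zeta}+\log\Sigma\le\frac S{2\zeta}+\log\Sigma.$$
The terms $H(I)$ cancel, leaving $S\le2(W_k+2r)^k+2\zeta\log\Sigma$. ∎

**Lemma A.3.** *If $P_1(\mu)<\infty$ and $\mu$ is not a point mass, there is $C$ such that $\min\{\zeta,1\}\le C\,W_{k,\zeta}^k(\mu,\mu')$ for all $\mu'$ and $\zeta>0$.*

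*Proof.* Put $S=W_{k,\zeta}^k(\mu,\mu')$ and $r=\zeta^{1/k}$. By (3), the conditional laws of the EOT plan are
$$\pi_x(dx')\propto e^{(\psi(x')-d_X^k(x,x'))/\zeta}\mu'(dx'),$$
and this formula defines $\pi_x$ for every $x\in X$. Let $M(x)=\int(d_X(x,x')/r)^{k-1}\,\pi_x(dx')$. By Jensen's inequality, $\|M\|_{L^p(\mu)}^p\le S/\zeta$.

Let $\phi$ be the distance to a fixed point of $\operatorname{supp}\mu$. Since $\mu$ is not a point mass, $\sigma=\inf_t\|\phi-t\|_{L^1(\mu)}$ is positive. Choose $\tau\in C^1(\mathbb R)$ with $\tau(t)=t$ for $|t|\le r$, $|\tau|\le2r$ and $0\le\tau'\le1$. Define the Lipschitz function
$$u(x)=\phi(x)+\int\tau\big(\phi(x')-\phi(x)\big)\,\pi_x(dx').$$
Since $|\tau(t)|\le|t|$, we have $\|u-\phi\|_{L^1(\mu)}\le S^{1/k}$.

To bound $|\nabla u|(x)$, let $x_1,x_2\to x$ and put $\delta=d_X(x_1,x_2)$. We vary $\phi$ and the kernel in turn.

- The derivative of $t\mapsto t+\tau(\phi(x')-t)$ lies in $[0,1]$, and it vanishes at $t=\phi(x)$ when $d_X(x,x')\le r$. So varying $\phi$ contributes at most $\delta\,(\pi_x\{d_X(x,\cdot)>r\}+o(1))\le\delta\,(M(x)+o(1))$.
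- Uniformly in $x'$, $|d_X^k(x_1,x')-d_X^k(x_2,x')|\le\delta\,(kd_X^{k-1}(x,x')+o(1))$. So $\int|d\pi_{x_1}-d\pi_{x_2}|\le\delta\,(2kM(x)/r+o(1))$. As $|\tau|\le2r$, varying the kernel contributes at most $\delta\,(4kM(x)+o(1))$.

Thus $|\nabla u|\le(4k+1)M$. The Poincaré inequality for $u$ gives
$$\sigma\le S^{1/k}+(4k+1)P_1(\mu)(S/\zeta)^{1/p}.$$
One of the two terms is at least $\sigma/2$, which proves the lemma. ∎

For $\zeta=0$, part (ii) follows from part (i). For $\zeta>0$,
$$\begin{aligned}W_{k,\zeta}^k(\gamma,\gamma')&\overset{(a)}\le C\big(W_k^k(\gamma,\gamma')+\min\{\zeta,1\}\big)\\&\overset{(b)}\le C'\big(\Delta^k+\min\{\zeta,1\}\big)\\&\overset{(c)}\le C_1\big[W_{k,\zeta}^k(\mu,\mu')+W_{k,\zeta}^k(\nu,\nu')\big].\end{aligned}$$
The steps hold for the following reasons.

(a) This is Lemma A.2 on the doubling space $X\times Y$.

(b) This is part (i).

(c) We have $W_k\le W_{k,\zeta}$. Under (P), at least one marginal has finite $P_1$, and Lemma A.3 applies to it. ∎

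## B. Proof of Theorem 2.2

On a convex body it suffices to check the Poincaré inequalities on smooth functions. Indeed, extend a Lipschitz $f$ by composing it with the nearest-point projection, and mollify. The resulting functions $f_j$ converge uniformly to $f$, have uniformly bounded gradients, and satisfy $\limsup_j|\nabla f_j|\le|\nabla f|$ pointwise on the body. The reverse Fatou lemma then passes the inequality to $f$.

### B.1. Part (i)

By symmetry we may assume $B=\infty$, that is, $P_1(\mu)=P_p(\nu)=\infty$. Let $\mathcal E_N\subset C^1(X\times Y)$ be the set of costs satisfying (2) with constant $N$. By Lemma 3.1, uniform convergence of costs implies convergence of plans in total variation, so $\mathcal E_N$ is closed. It suffices to show that it has empty interior.

Suppose $c$ is an interior point. Fix $\xi=z_1-z_0\ne0$ with $z_0,z_1\in Y$. For smooth $\chi$ with $|\chi|\le1$ and for $\vartheta\in\{0,\pi/2\}$, put
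$$c_\eta(x,y)=c(x,y)+\varepsilon\eta\,\chi(x,y)\sin\big(\langle y,\xi\rangle/\eta+\vartheta\big).$$
The perturbation has $C^1$ norm at most $\varepsilon|\xi|+O(\eta)$. So we can fix $\varepsilon>0$, independently of $\chi$, such that $c_\eta\in\mathcal E_N$ for all sufficiently small $\eta$. Moreover,
$$\partial_\xi c_\eta=\partial_\xi c+\varepsilon|\xi|^2\chi\cos\big(\langle y,\xi\rangle/\eta+\vartheta\big)+O(\eta).$$

Fix $F\in C^1(X\times Y)$ and put $G=\rho_cR_cF$. Since $c_\eta\to c$ uniformly, Lemma 3.1 gives $\rho_{c_\eta}\to\rho_c$ and $\rho_{c_\eta}R_{c_\eta}F\to G$ in $L^\infty(\mu\otimes\nu)$. Apply (6) to $c$ and to $c_\eta$, and use the triangle inequality. As $\eta\to0$,
$$\Big\|\cos\big(\langle y,\xi\rangle/\eta+\vartheta\big)\int G\chi\,d\mu\Big\|_{L^p(\nu)}\le C\|\nabla F\|_{L^p(\mu\otimes\nu)}+o(1).$$
Here and below, $C$ does not depend on $F$ or $\chi$.

Add the two choices of $\vartheta$, use $|\cos|+|\sin|\ge1$, and let $\eta\to0$. This removes the cosine. Then let $\chi\to\operatorname{sign}G$ almost everywhere for $\mu\otimes\nu$, and use $\rho_c\ge\theta$. We obtain
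$$\|R_cF\|_*\le C\|\nabla F\|_{L^p(\mu\otimes\nu)},\qquad\text{where }\ \|H\|_*=\Big\|\int|H|\,d\mu\Big\|_{L^p(\nu)}.\tag{10}$$

Let $E_\mu$ and $E_\nu$ denote averaging in $x$ against $\mu$ and in $y$ against $\nu$. Both are contractions for $\|\cdot\|_*$. Take $F=f(x)g(y)$ with $f,g$ smooth and of mean zero. The operator $(1-E_\mu)(1-E_\nu)$ fixes $F$ and annihilates separable functions, so it maps $R_cF$ to $F$. Hence $\|F\|_*\le4\|R_cF\|_*$, and (10) yields
$$\|f\|_{L^1(\mu)}\|g\|_{L^p(\nu)}\le C\Big(\|\nabla f\|_{L^p(\mu)}\|g\|_{L^p(\nu)}+\|f\|_{L^p(\mu)}\|\nabla g\|_{L^p(\nu)}\Big).$$

Since $P_p(\nu)=\infty$, we can keep $\|g\|_{L^p(\nu)}=1$ while $\|\nabla g\|_{L^p(\nu)}\to0$. It follows that $\|f\|_{L^1(\mu)}\le C\|\nabla f\|_{L^p(\mu)}$ for all smooth mean-zero $f$. This contradicts $P_1(\mu)=\infty$. ∎

### B.2. Part (ii)

Sufficiency is Theorem 2.1(i). For necessity, take $\xi=x_1-x_0$ in (7). Then $\partial_\xi w=-2|\xi|^2$ is a nonzero constant, and
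$$q(1-q)\ge\theta^2\mu(\{x_0\})\,\mu(\{x_1\})>0.$$
So $\|g-\kappa\|_{L^p(\nu)}\le C\|\nabla g\|_{L^p(\nu)}$ for all smooth $g$, which means $P_p(\nu)<\infty$. ∎

## C. Proofs for Section 5

### C.1. Proof of Proposition 5.1

The barycenter condition cancels first-order terms, as in the analysis of transport values by Eckstein & Nutz (2022b). Let $\rho,\rho'$ be the densities of $\gamma,\gamma'$. Extend the potentials of $\gamma$ to all of $X$ and $Y$ by
$$\varphi(x)=-\lambda\log\int e^{(\psi(y)-c(x,y))/\lambda}\,d\nu(y)$$
and the symmetric formula. Differentiating under the integral shows that $\rho$ becomes a $C^2$ function on $X\times Y$, with $C^2$ norm bounded independently of $\mu,\nu$. The bounds $\theta\le\rho\le\theta^{-1}$ hold everywhere, by the argument of Sec. 3.1.

Let $\alpha,\beta$ be the centroidal optimal couplings. With expectations under $\alpha\otimes\beta$, put
$$\bar\rho(x',y')=\mathbb E[\rho(x,y)\mid x',y'],\quad a(x')=\mathbb E\big[|x-x'|^2\mid x'\big],\quad b(y')=\mathbb E\big[|y-y'|^2\mid y'\big].$$
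Then $a,b\le h^2$ and $\int a\,d\mu'+\int b\,d\nu'=\Delta^2$. In the Taylor expansion of $\rho$ at $(x',y')$ the linear term has conditional mean zero, so $|\bar\rho-\rho|\le C(a+b)$.

The measure $\bar\gamma=\bar\rho\,\mu'\otimes\nu'$ is the $(x',y')$-marginal of $\rho(x,y)\,\alpha\otimes\beta$. Hence $\bar\gamma\in\Pi(\mu',\nu')$ and $W_2(\gamma,\bar\gamma)\le\Delta$.

By (3), $\bar\rho$ is the EOT density between $\mu'$ and $\nu'$ for the cost $-\lambda\log\bar\rho$. Likewise $\rho'$ is the density for the cost $-\lambda\log\rho$, which differs from $c$ by a separable function. These two costs have oscillation at most $4\omega$ and differ by at most $C(a+b)$. By (4), the function $E=\rho'-\bar\rho$ satisfies $|E|\le C(a+b+\Delta^2)$. With norms taken under $\mu'\otimes\nu'$,
$$\|E\|_1\le C\Delta^2,\qquad\|E\|_\infty\le Ch^2,\qquad\|E\|_2\le Ch\Delta.$$
Since $W_2^2(\bar\gamma,\gamma')\le\operatorname{diam}(X\times Y)^2\|E\|_1$, part (i) follows.

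For (ii), we may assume that $h$ is small enough that $\|E\|_\infty\le\theta/2$. Otherwise $h$ is bounded below and (i) suffices. The function $E$ has zero marginals, so
$$\big(\rho(x,y)+E(x',y')\big)\,\alpha\otimes\beta$$
is a coupling of $\alpha$ and $\beta$ with density at least $\theta/2$. Its $(x',y')$-marginal is $\gamma'$.

Its $(x,y)$-marginal $\hat\gamma\in\Pi(\mu,\nu)$ therefore satisfies $W_2(\hat\gamma,\gamma')\le\Delta$. The density of $\hat\gamma$ is at least $\theta/2$ and lies within $\|E\|_2$ of $\rho$ in $L^2(\mu\otimes\nu)$. Lemma A.1 and (8) give $W_2(\gamma,\hat\gamma)\le CPh\Delta$. ∎

### C.2. Proof of Proposition 5.2

The symmetrized entropy computation follows Eckstein & Nutz (2022a) and Divol et al. (2024). By symmetry let $\mu$ be log-concave. Replace $c$ by $-2\langle x,y\rangle$, which leaves the plans unchanged, and use the notation of Sec. A.2.

Put $H=c(x',y')-c(x,y)$. Then $H^2\le8(|x-x'|^2+|y-y'|^2)$, so $\int H^2\rho_i\le8\Delta^2$ for $i=0,2$, with integrals against $\alpha\otimes\beta$. The function $\log(\rho_2/\rho_0)+H/\lambda$ is separable, and $\rho_2-\rho_0$ has zero marginals. Hence
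$$J:=\int(\rho_2-\rho_0)\log\frac{\rho_2}{\rho_0}=-\frac1\lambda\int H(\rho_2-\rho_0)\le\frac{\sqrt8\,\Delta}{\lambda}\sqrt J.$$
The last step uses Cauchy–Schwarz and $(s-t)^2\le\frac{s+t}2(s-t)\log\frac st$. By data processing,
$$\mathrm{KL}(\hat\gamma_2\|\gamma)\le J\le8\Delta^2/\lambda^2.$$

The potential $\varphi(x)=-\lambda\log\int e^{(\psi(y)+2\langle x,y\rangle)/\lambda}d\nu(y)$ is concave. So each conditional law $\pi=\gamma(\cdot\mid y)$ is log-concave and supported in the unit ball. We apply three standard results on the affine hull of its support (Bakry et al., 2014; Bobkov et al., 2001).

1. The normalization of $e^{-|x|^2}\pi$ is $2$-strongly log-concave. By the Bakry–Émery criterion it satisfies $\mathrm{Ent}(f^2)\le\int|\nabla f|^2$.
2. The function $|x|^2$ has oscillation at most $1$. By Holley–Stroock perturbation, $\mathrm{Ent}_\pi(f^2)\le e\int|\nabla f|^2d\pi$.
3. By the Otto–Villani theorem, $W_2^2(\tilde\pi,\pi)\le e\,\mathrm{KL}(\tilde\pi\|\pi)$ for every $\tilde\pi$.

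By (8) and the chain rule for relative entropy, $W_2^2(\gamma,\hat\gamma_2)\le8e\Delta^2/\lambda^2$. Since $8e<25$, (9) gives the upper bound.

For the lower bound, let $e_1,e_2$ be orthonormal. Take $\mu=\frac12(\delta_{-e_1}+\delta_{e_1})$, and let $\nu$ be uniform on the segment $[-e_2,e_2]$, which is log-concave. Then $\gamma=\mu\otimes\nu$ and $q=\frac12$. With $\xi=2e_1$ and $g(y)=\langle y,e_2\rangle$, inequality (7) reads
$$2/\sqrt3\le8\lambda(N+1)/\sqrt2.$$
Hence $N+1>1/(5\lambda)$. ∎
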